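\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,left=2.7cm,right=2.7cm,bottom=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs,hyperref}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\logit}{logit}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{thmprime}{Theorem \ref{thm:main}$'$}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Pathological Regularization Regimes from a One-Feature Fit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wiesmann and Larsen determined the regularization parameters for which
ridge regression on two binary features reverses the unregularized trend.
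We give a short proof of their theorem. The sign of a coefficient is read
off from the residual of the fit that omits it, so the theorem reduces to
one linear inequality. The proof applies to arbitrary real data, and
therefore covers regression with and without intercept at once. As a
separate application of the same idea, we prove their conjecture that
Simpson datasets are pathological for logistic regression.
\end{abstract}

\maketitle

\section{Introduction}

A ridge penalty shortens the vector of regression coefficients, but it can
also push an individual coefficient through zero. The fitted model then
ranks two subpopulations in the order opposite to that of the unpenalized
model. Wiesmann and Larsen \cite{WL} call the set of penalties for which
this happens a \emph{pathological regularization regime}. Their main
theorem \cite[Theorem 10]{WL} decides when a $2\times2\times2$ contingency
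table has such a regime, and identifies the regime as an explicit half-line
$(\gamma,\infty)$.

Their proof determines the shape of the regularization path. It expands the
estimator as a rational function, differentiates it, and counts its
critical points using the Cauchy--Schwarz inequality and Descartes' rule of
signs. It then uses the limit at infinity to place the critical point to
the right of the zero.

The proof below needs none of these steps. We leave out the feature of
interest and fit the other one alone. When the omitted feature is restored,
its coefficient is a positive multiple of its inner product with the
residual. The only fact behind this is that the inverse of a positive
definite matrix has positive diagonal entries.

\subsection{Illustrating Example}

Consider the loan data of \cite[\S1.1]{WL}, where $X_1=1$ stands for male,
$X_2=1$ for occupation group B, and $Y=1$ for default.

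\begin{center}
\begin{tabular}{cccc}
\toprule
$X_1$ & $X_2$ & Customers & Defaults\\
\midrule
0 & 0 & 30 & 15\\
0 & 1 & 24 & 14\\
1 & 0 & 21 & 5\\
1 & 1 & 35 & 8\\
\bottomrule
\end{tabular}
\end{center}

Ridge regression on $X_2$ alone, with parameter $c$, gives the score $0$ to
group A and the score $22/(59+c)$ to group B. It thus predicts
$35\cdot22/(59+c)$ defaults among men, whereas $13$ were observed. In the
full model, the coefficient of $X_1$ has the sign of the shortfall
\[
  13-\frac{35\cdot 22}{59+c}=\frac{13c-3}{59+c}.
\]
This is negative at $c=0$ and positive exactly on $(\frac3{13},\infty)$,
which is the regime found in \cite{WL}. The general proof is the same
computation.

This note contains:
\begin{itemize}
\item a short proof of the Wiesmann--Larsen theorem, for all real data and
  designs of any rank (\S\ref{subsec:main});
\item the version with intercept, as a special case
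  (\S\ref{subsec:intercept});
\item a proof of \cite[Conjecture 16]{WL} on logistic regression
  (\S\ref{sec:logistic}), on which the first two items do not depend.
\end{itemize}

\subsection{Prior Work}

The theorem and the definitions are due to Wiesmann and Larsen, whose proof
is the only earlier one known to us. That ridge coefficients can change
sign was already noted by Hoerl and Kennard \cite{HK}. Zhang and McDonald
\cite{ZM} study such sign changes by treating the coefficients as rational
functions of the penalty; we cite that paper from memory and have not been
able to compare its arguments with ours.

Expressing a least squares coefficient through residuals from the other
features is the classical idea of Frisch and Waugh \cite{FW}, and
Lemma~\ref{lem:sign} is a penalized form of it. Knaeble and Dutter
\cite[Proposition 2.1]{KD} decide when adding covariates reverses an
unpenalized coefficient, by applying Cramer's rule and discarding a
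positive denominator. They also show that Simpson's paradox forces such a
reversal \cite[Lemma 4.1]{KD}, which is in essence the computation in
Corollary~\ref{cor:simpson}. Owen and Roediger \cite{OR} show that the
slope of an unpenalized logistic regression on one feature has the sign of
a difference of means. Equation \eqref{equ:logsign} below is an analogue
with two features and a penalty. None of these results is assumed in our
proofs.

\section{Preliminaries}

We fix notation for the data (\S\ref{subsec:data}) and the estimator
(\S\ref{subsec:ridge}), and then recall the definitions from \cite{WL}
(\S\ref{subsec:regimes}).

\subsection{Data}\label{subsec:data}

A dataset $(Y,X)$ consists of a response $Y=(y_j)\in\R^N$ and a design
matrix $X=(x_{j,i})\in\R^{N\times2}$. A $2\times2\times2$ contingency table
gives a dataset with entries in $\{0,1\}$ and one row per observation.

Fix $i\in\{1,2\}$ and put $\bar i=3-i$. Let $u$ and $v$ be the columns of
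$X$ with indices $i$ and $\bar i$, respectively, and set
\[
  s_i=\ip uY,\qquad m_i=\ip uv\ip vY-\|v\|^2\ip uY .
\]

\subsection{Ridge Regression}\label{subsec:ridge}

The matrix $A_c=X^TX+cI$ has quadratic form $\|Xz\|^2+c\|z\|^2$. It is
therefore positive definite for $c>0$, and also for $c=0$ if $u$ and $v$
are linearly independent. In these cases $\|Y-X\beta\|^2+c\|\beta\|^2$ has
a unique minimizer $\hat\beta(c)$. It is the solution of the normal
equations
\begin{equation}\label{equ:normal}
  A_c\,\hat\beta(c)=X^TY,
\end{equation}
and so depends continuously on $c$.

\subsection{Pathological Regularization Regimes}\label{subsec:regimes}

The \emph{trend indicator} $\T_{X_{\bar i}=k}(c)$ is the fitted score at
$X_i=0$ minus the fitted score at $X_i=1$, with the other feature held at
$k\in\{0,1\}$. Its limit as $c\downarrow0$ is the \emph{true
trend}.\footnote{For ridge regression this limit always exists. In an
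orthonormal eigenbasis of $X^TX$, each coordinate of $\hat\beta(c)$ has the
form $z/(\lambda+c)$, and $z=0$ if $\lambda=0$ because $X^TY\perp\ker X$.}

\begin{definition}[{\cite[\S2.5]{WL}}]
The \emph{pathological regularization regime} $\A_{\bar i,k}$ is the set of
$c>0$ at which $\T_{X_{\bar i}=k}(c)$ and the true trend have opposite
signs, that is, a negative product. A dataset is \emph{pathological} if one
of its regimes is non-empty.
\end{definition}

For ridge regression the score is linear, so the trend indicator is
$-\hat\beta_i(c)$ for both values of $k$, and we write $\A_{\bar i}$.

\section{Main Results}

In \S\ref{subsec:main} we find the sign of a ridge coefficient and deduce
the theorem. The intercept is added in \S\ref{subsec:intercept}.

\subsection{Existence and Description of the Regimes}\label{subsec:main}

\begin{lemma}\label{lem:sign}
If $A_c$ is positive definite, then $\sgn\hat\beta_i(c)=\sgn(s_ic-m_i)$.
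\end{lemma}

\begin{proof}
Let $t=\ip vY/(\|v\|^2+c)$, the ridge coefficient for $v$ alone, and let
$e_1,e_2$ be the standard basis of $\R^2$. The vector $te_{\bar i}$
satisfies row $\bar i$ of \eqref{equ:normal}, so
\[
  A_c\bigl(\hat\beta(c)-te_{\bar i}\bigr)=re_i,
  \qquad\text{where}\quad
  r=\ip u{Y-tv}=\frac{s_ic-m_i}{\|v\|^2+c}.
\]
Hence $\hat\beta_i(c)=(A_c^{-1})_{ii}\,r$. Both $(A_c^{-1})_{ii}$ and
$\|v\|^2+c$ are positive, being diagonal entries of positive definite
matrices.
\end{proof}

\begin{theorem}\label{thm:main}
For ridge regression on any real dataset $(Y,X)$, the regime $\A_{\bar i}$
is non-empty if and only if $m_is_i>0$. It then equals $(\gamma,\infty)$
with $\gamma=m_i/s_i$.
\end{theorem}

\begin{proof}
If $m_i=0$, then $\hat\beta_i$ has constant sign on $(0,\infty)$ by
Lemma~\ref{lem:sign}. Its limit cannot have the opposite sign, so
$\A_{\bar i}$ is empty.

If $m_i\ne0$, then $u$ and $v$ are linearly independent, since $m_i$
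vanishes when $v=0$ or $u\in\R v$. So the true trend is $-\hat\beta_i(0)$,
and Lemma~\ref{lem:sign}, applied at $0$ and at $c$, gives
\[
  \A_{\bar i}=\{c>0 : -m_i(s_ic-m_i)<0\}=\{c>0 : m_is_i\,c>m_i^2\}.
\]
This set is $(m_i/s_i,\infty)$ if $m_is_i>0$, and is empty otherwise.
\end{proof}

For a contingency table we have $s_i\ge0$. The condition $m_is_i>0$ then
says that $s_i\neq0$ and $m_i>0$. Written out, $m_i>0$ reads
\begin{equation}\label{equ:WL}
  \Bigl(\sum_jx_{j,1}x_{j,2}\Bigr)\Bigl(\sum_jx_{j,\bar i}\,y_j\Bigr)>
  \Bigl(\sum_jx_{j,\bar i}^2\Bigr)\Bigl(\sum_jx_{j,i}\,y_j\Bigr),
\end{equation}
and $\gamma$ is the difference of the two sides divided by
$\sum_jx_{j,i}y_j$. These are the criterion and the endpoint of
\cite[Theorem 10]{WL}. Other encodings of the table are covered too, since
using levels $a\ne b$ in place of $0,1$ gives real data with trend
indicator $(a-b)\hat\beta_i(c)$.

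\begin{remark}
The condition $s_i\ne0$ is only implicit in \cite{WL}, where the formula
for $\gamma$ divides by $s_i$. It cannot be dropped. For
\[
  X=\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad
  Y=\begin{pmatrix}0\\1\end{pmatrix},\qquad\text{we get}\qquad
  \hat\beta(c)=\frac1{c^2+3c+1}\begin{pmatrix}-1\\1+c\end{pmatrix}.
\]
Here \eqref{equ:WL} holds for $i=1$, but $s_1=0$ and neither coefficient
changes sign.
\end{remark}

\begin{remark}
Lemma~\ref{lem:sign} can also be obtained from the expanded formula for
$\hat\beta(c)$ in \cite[\S3.1]{WL}, once its denominator is known to be
positive. The derivation above avoids the expansion and carries over to
logistic regression, where no such formula is available. The uniqueness of
the critical point, established in \cite[Lemma 9]{WL} as an intermediate
step, is not part of the theorem and is neither used nor reproved here.
\end{remark}

\subsection{Ridge Regression with Intercept}\label{subsec:intercept}

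Let $\tilde X$ and $\tilde Y$ be obtained from $X$ and $Y$ by subtracting
the mean of each column. Let $\tilde s_i$ and $\tilde m_i$ be the
quantities of \S\ref{subsec:data} for $(Y,\tilde X)$. The following is
\cite[Theorem 10$'$]{WL}, where the condition is written in a form that
amounts to $\tilde m_i/\tilde s_i>0$.

\begin{thmprime}
For ridge regression with an unpenalized intercept, $\A_{\bar i}$ is
non-empty if and only if $\tilde m_i\tilde s_i>0$. It then equals
$(\tilde m_i/\tilde s_i,\infty)$.
\end{thmprime}

\begin{proof}
The intercept cancels in the trend indicator, and minimizing over it leaves
the objective $\|\tilde Y-\tilde X\beta\|^2+c\|\beta\|^2$. Since
$\tilde X^T\tilde Y=\tilde X^TY$, the normal equations are those of
$(Y,\tilde X)$. Apply Theorem~\ref{thm:main} to this dataset.
\end{proof}

\section{Logistic Regression}\label{sec:logistic}

We now apply the one-feature fit to logistic regression, with convexity in
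place of positive definiteness. We describe the regime in
\S\ref{subsec:logregime} and turn to Simpson's paradox in
\S\ref{subsec:simpson}.

\subsection{Description of the Regime}\label{subsec:logregime}

Let $(Y,X)$ have entries in $\{0,1\}$, and assume that both responses and
all four feature combinations occur. The estimator of \cite[\S2.3]{WL}
minimizes
\[
  F_c(\beta_0,\beta)=\sum_j\bigl(\log(1+e^{\eta_j})-y_j\eta_j\bigr)
  +Nc\|\beta\|^2,\qquad \eta_j=\beta_0+(X\beta)_j .
\]
For $c>0$ this function is strictly convex and coercive, so it has a unique
minimizer $(\hat\beta_0(c),\hat\beta(c))$. The scores are the probabilities
$1/(1+e^{-\eta_j})$. If $\rho$ denotes $Y$ minus the vector of scores, then
\begin{equation}\label{equ:gradient}
  -\nabla F_c=\bigl(\ip{\mathbf 1}\rho,\;X^T\rho-2Nc\beta\bigr).
\end{equation}

Let $\bar y$ be the mean response. Let $n_k$ be the number of observations
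with $v_j=k$, and $p_k$ their mean response. The association of $u$ with
$Y$, within these groups and overall, is measured by
\[
  W=\sum_ju_j(y_j-p_{v_j}),\qquad M=\sum_ju_j(y_j-\bar y).
\]
Write $\logit q=\log(q/(1-q))$. If $p_0\ne p_1$, define for $0<\theta<1$
\[
  q_k(\theta)=(1-\theta)p_k+\theta\bar y,\qquad
  c(\theta)=\frac{\theta\,n_1(p_1-\bar y)}
  {2N\bigl(\logit q_1(\theta)-\logit q_0(\theta)\bigr)}.
\]

\begin{theorem}\label{thm:logistic}
Suppose that $WM<0$. Then for logistic regression with intercept there is
$k\in\{0,1\}$ such that $\A_{\bar i,k}=(\gamma,\infty)$, where
$\gamma=c\bigl(W/(W-M)\bigr)$.
\end{theorem}

\begin{proof}
Since $W\ne M$, we have $p_0\ne p_1$, and $\bar y$ lies strictly between
them. The numerator and denominator of $c(\theta)$ have the same sign. In
absolute value, the former increases from $0$ and the latter decreases to
$0$. Thus $\theta\mapsto c(\theta)$ is an increasing bijection from $(0,1)$
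onto $(0,\infty)$.

Fix $c=c(\theta)$, and let $b$ be the parameter vector with
$b_0=\logit q_0(\theta)$, $b_i=0$ and
$b_{\bar i}=\logit q_1(\theta)-\logit q_0(\theta)$. Its residuals are
$\rho_j=(1-\theta)(y_j-p_{v_j})+\theta(y_j-\bar y)$. Therefore
\[
  \ip{\mathbf 1}\rho=0,\qquad
  \ip v\rho=\theta n_1(p_1-\bar y)=2Nc\,b_{\bar i},\qquad
  \ip u\rho=(1-\theta)W+\theta M=:r,
\]
and $\nabla F_c(b)=(0,-re_i)$ by \eqref{equ:gradient}. If $r=0$, then $b$
is the minimizer. Otherwise convexity gives
$0>F_c(\hat\beta_0,\hat\beta)-F_c(b)\ge-r\hat\beta_i$. In both cases
\begin{equation}\label{equ:logsign}
  \sgn\hat\beta_i(c(\theta))=\sgn\bigl((1-\theta)W+\theta M\bigr).
\end{equation}
Both trend indicators $\T_{X_{\bar i}=k}$ have the sign of $-\hat\beta_i$.
So they have the sign of $-W$ on $(0,\gamma)$, vanish at $\gamma$, and have
the opposite sign on $(\gamma,\infty)$.

It remains to show that the two true trends exist and are not both zero.
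This needs an argument because $\hat\beta(c)$ may diverge as
$c\downarrow0$. Let $(\pi_{ak})\in[0,1]^4$ be an accumulation point, as
$c\downarrow0$, of the fitted scores in the four cells $(u_j,v_j)=(a,k)$.
From $Nc\|\hat\beta(c)\|^2\le F_c(0,0)=N\log2$ we get $c\hat\beta(c)\to0$.
By \eqref{equ:gradient}, the residual of $\pi$ is therefore orthogonal to
$\mathbf 1$, $u$ and $v$. If cell $(a,k)$ has size $n_{ak}$ and mean
response $\bar y_{ak}$, this means that
$\pi_{ak}=\bar y_{ak}+(-1)^{a+k}\tau/n_{ak}$ for some $\tau\in\R$. Moreover,
the identity
\[
  \pi_{00}\pi_{11}(1-\pi_{01})(1-\pi_{10})
  =\pi_{01}\pi_{10}(1-\pi_{00})(1-\pi_{11})
\]
holds for all scores of the model, and hence for $\pi$. On the interval of
$\tau$ where $\pi\in[0,1]^4$, the left side is strictly increasing and the
right side is strictly decreasing. So $\pi$ is unique, and the true trends
$\pi_{0k}-\pi_{1k}$ exist. If both were zero, orthogonality to $\mathbf 1$
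and $v$ would give $\pi_{ak}=p_k$. Orthogonality to $u$ would then give
$W=0$, a contradiction.
\end{proof}

\subsection{Simpson's Paradox}\label{subsec:simpson}

Let $d_{yka}$ count the observations with $(Y,X_1,X_2)=(y,k,a)$, and let an
index $+$ denote summation. Put
\[
  \Delta_k=d_{1k1}d_{+k0}-d_{1k0}d_{+k1}\qquad\text{for }k\in\{0,1,+\}.
\]
The table exhibits \emph{Simpson's paradox} \cite[\S3.3]{WL} if
$\Delta_0$, $\Delta_1$ and $-\Delta_+$ are all positive or all negative.

\begin{corollary}[{\cite[Conjecture 16]{WL}}]\label{cor:simpson}
Logistic regression with intercept has a non-empty pathological
regularization regime on every such table.
\end{corollary}

\begin{proof}
Since $\Delta_0\Delta_1\ne0$, both responses and all four feature
combinations occur. For $i=2$ we have $W=\Delta_0/n_0+\Delta_1/n_1$ and
$M=\Delta_+/N$. Hence $WM<0$, and Theorem~\ref{thm:logistic} applies.
\end{proof}

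\section{Conclusion and Outlook}

The Wiesmann--Larsen theorem concerns only the sign of a coefficient, and
the fit that omits this coefficient determines that sign. With two features
the reduced fit is explicit, which gives the ridge regime in a few lines
and also yields the logistic regime of a Simpson dataset. With more
features, the proof of Lemma~\ref{lem:sign} still shows that a coefficient
has the sign of the inner product of its column with the reduced residual.
That inner product need no longer be monotone in $c$, as the bounded regime
in \cite[\S3.4]{WL} shows. A natural next question is which larger designs
still allow at most one sign change.

\end{document}
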